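# Covering Exactly without Coordinates: Optimal Relay Selection at the Two-Hop Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted multipoint relay (MPR) selection is NP-hard on general graphs, but it is usually benchmarked on unit-disk graphs. There, the known polynomial exact algorithms need node coordinates, which a router's two-hop neighbor table does not contain. We ask whether the table alone suffices, and prove that it does. A deterministic polynomial-time algorithm finds a minimum-weight relay set from the coverage relation and the costs. It works for every set system of points and pseudo-disks with a common point, although recognizing these systems is NP-complete. The algorithm never reconstructs the geometry. It combines overlapping partial solutions indexed by minimal separators, and an extremal argument shows that each round completes one more of them. It follows that a polynomial-size graph neural network (GNN) at the two-hop horizon can be exactly optimal on all unit-disk graphs.

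## 1 Introduction

A router that selects relays knows which of its neighbors reach which two-hop nodes, and what its links cost. It does not know where anyone is. Loevenich et al. (2026) call this setting local set cover under a hard information horizon. They construct GNNs that reproduce the logarithmic greedy guarantee. They also train a selector that comes within 3% of the optimum on random unit-disk graphs, with an integer-programming solver supplying the optimum.

On unit-disk graphs, however, the problem is not obviously hard. Given coordinates, a smallest relay set can be found in polynomial time (Baysan et al. 2009). The protocol therefore withholds two things: the graph beyond two hops, and the geometry within two hops. We study the second. *Does hiding the geometry put the optimum out of reach of an efficient selector?*

One cannot simply recover the geometry first. Recognizing unit-disk graphs is NP-hard (Breu and Kirkpatrick 1998). So is deciding whether a set system admits the kind of cyclic order that disks around a common point induce (Damásdi et al. 2025). To our knowledge, the best polynomial-time guarantees without coordinates were an approximation scheme for unit costs and a constant factor for general costs.

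There are three contributions. First, we identify two traces that the hidden geometry leaves in the neighbor table (Propositions 1 and 2). Second, we show that every set cover instance with these two properties is solvable in polynomial time (Theorem 1). This gives exact weighted relay selection without coordinates (Theorem 2). Third, we derive an exactly optimal GNN and a coordinate-free algorithm for a geometric domination problem (Corollaries 1 and 2).

## 2 Local Set Cover with a Hidden Geometry

Fix a center $v$. Its $m$ neighbors form the set $N_1$ of *candidates*, and its $n\ge1$ strict two-hop neighbors form the set $N_2$ of *terminals*. Candidate $x$ covers $\mathrm{cov}(x)\subseteq N_2$ at a positive integer cost $c(x)$. Every terminal is covered by some candidate. For $X\subseteq N_1$, write $\mathrm{cov}(X)$ for the union and $c(X)$ for the total cost. We say that $x$ *meets* a set if $\mathrm{cov}(x)$ does. The input consists of $\mathrm{cov}$ and $c$ only.

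Replace the cost of the $i$-th candidate by $2^mc(x_i)+2^{i-1}$. Distinct subsets now have distinct costs, and the unique cheapest cover $F$ is also optimal for the original costs. Each $x\in F$ has a *private* terminal $p(x)$, covered by no other member of $F$.

**The hidden order.** Two disjoint subsets of a cyclically ordered set *interleave* if four elements, taken in cyclic order, alternate between them. A set system is *ABAB-free* if, in some cyclic order, $X\setminus Y$ and $Y\setminus X$ do not interleave for any two of its sets $X,Y$. These are exactly the systems of points and pseudo-disks with a common point (Ackerman, Keszegh and Pálvölgyi 2020).

Suppose each $\mathrm{cov}(x)$ is cut out by a closed disk containing $v$, as in a unit-disk graph. Then the instance is ABAB-free. To see this, enlarge the disks slightly so that $v$ is interior, and order the terminals by angle around $v$. Toward a terminal of $\mathrm{cov}(x)\setminus\mathrm{cov}(y)$, the disk of $x$ reaches strictly farther than that of $y$. Four alternating terminals would make two distinct circles cross four times.

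**Contexts, pieces and regions.** A *context* is a set $A\subseteq N_1$, thought of as already selected. The *$A$-trace* of $x$ is $\mathrm{cov}(x)\setminus\mathrm{cov}(A)$. The graph $G_A$ has the candidates with nonempty trace as vertices, and joins two of them when their traces intersect.

- The *region* of a connected vertex set of $G_A$ is the union of its traces. Any such set is an *$A$-region*.
- The *$A$-pieces* of $X\subseteq N_1$ are the components of the subgraph of $G_A$ induced by the members of $X$ with nonempty trace.

If $A\subseteq F$, the $A$-pieces of $F$ partition $F\setminus A$, and their regions partition $N_2\setminus\mathrm{cov}(A)$. The region of such a piece $K$ equals
$$V(K)=\mathrm{cov}(K)\setminus\mathrm{cov}(F\setminus K),$$
which does not depend on $A$.

Finally, a component $C$ of $G-S$ is *full* if its neighborhood is all of $S$. A *minimal separator* is a set $S$, possibly empty, with at least two full components.

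## 3 What a Two-Hop Table Reveals about the Optimum

Complete proofs for this section are in the supplement. Fix a constant $k$ and consider two properties, neither of which mentions an order.

**(S) Few separators.** For every context $A$ with $|A|\le2k$, the intersection graph of every finite list of $A$-regions has at most $s$ minimal separators.

**(P) A splittable optimum.** Let $A\subseteq F$ with $|A|\le k$, and let $W$ be an $A$-piece of $F$. Then there is a nonempty $B\subseteq W$ with $|B|\le k$ such that each $(A\cup B)$-piece of $W$ is an $A'$-piece of $F$ for some $A'\subseteq A\cup B$ with $|A'|\le k$.

Property (P) says that the optimum can be taken apart while remembering only $k$ relays at a time.

**Proposition 1 (Separators).** *Every ABAB-free instance satisfies (S) with $s=n^2$, for every $k$.*

*Proof idea.* Disjoint regions cannot interleave. Each minimal separator is therefore determined by one arc of the hidden order.

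**Proposition 2 (Splitting).** *Every ABAB-free instance satisfies (P) with $k=3$.*

*Proof idea.* Arrange the relays in a polygon by their private terminals. This polygon has a triangulation in which each diagonal shields its two sides from each other. We cut along a central triangle.

**Theorem 1 (Order-free selection).** *For every fixed $k$, a deterministic algorithm finds a minimum-weight cover of every instance satisfying (S) and (P), in time polynomial in $s$ and the input length.*

Section 4 describes the algorithm. Together with the two propositions, it answers our question.

**Theorem 2 (Exact selection without coordinates).** *Weighted set cover on ABAB-free instances is solvable in deterministic polynomial time, with no order or representation given. In particular, a minimum-weight MPR set in a unit-disk graph can be computed in polynomial time from the coverage relation and the costs. The same holds when the candidates cover disks of arbitrary radii that contain the center.*

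Greedy can miss the optimum by a logarithmic factor even on unit-disk instances (Călinescu et al. 2004). A GNN at the horizon need not share that loss.

**Corollary 1 (An optimal network).** *For every degree bound $\Delta$ and cost bound $c_{\max}$, there is a port-numbered ReLU GNN with sum and max aggregation that outputs a minimum-weight MPR set at every center of every unit-disk graph within these bounds. Its depth, width and precision are polynomial in $\Delta$ and $\log c_{\max}$. It reads no coordinates and stays within the two-hop ball.*

**Corollary 2 (Convex position).** *Minimum-weight dominating set in intersection graphs of disks with centers in convex position is solvable in polynomial time from the weighted graph alone.*

**Remark.** The plane matters. In three dimensions, relay selection is NP-hard even with coordinates and unit costs. Take an instance of discrete unit disk cover, which is NP-hard (Johnson 1982). Scale it to lie within distance $1/4$ of the origin, with a disk radius $\delta\le1/4$ for which $h=\sqrt{1-\delta^2}$ is rational. Put $v$ at the origin, the disk centers at height $1/2$, and the points at height $1/2+h$. In the resulting unit-ball graph, the relay problem at $v$ is the given instance.

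## 4 An Order-Free Exact Selector

With the order in hand, one would store a best cover for each arc. We store covers for a family of *targets* that can be listed without the order. For each context $A$ with $|A|\le k$, the targets are $N_2\setminus\mathrm{cov}(A)$ and the regions of all full components of minimal separators of $G_A$.

**Algorithm.** Set $T[U]=N_1$ for every target $U$, and run as many rounds as there are targets. In each round, do the following for every target $U$ and every $D\subseteq N_1$ with $|D|\le2k$.

1. List the $D$-pieces of all sets stored in $T$ at the start of the round. Keep those whose regions lie in $U$.
2. Find a cheapest collection of listed pieces whose regions partition $U\setminus\mathrm{cov}(D)$. If there is none, skip step 3.
3. Take the union of these pieces and add the members of $D$ that meet $U$. If this set is cheaper than $T[U]$, store it there.

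Output $T[N_2]$.

Each entry $T[U]$ covers $U$ at all times. Step 2 is a weighted independent set problem, which (S) makes tractable.

The difficulty is optimality. The region of a piece $K$ of $F$ need not be a target. To record $K$, the algorithm must solve a larger target, which may contain other unsolved pieces. Those pieces live in other contexts, and their targets may contain $K$ in turn. We prove that such dependencies never block all progress: some piece that is ready for assembly lies in a target whose other pieces are already solved (Lemma 5). Since $F$ is unique, the solved targets agree wherever they overlap, so they need not form a tree decomposition.

## 5 Related Work

For relay selection with coordinates, Călinescu et al. (2004) gave constant-factor algorithms, and Baysan et al. (2009) solved the unit-disk cardinality problem exactly. Tkachenko and Wang (2026) solve the problem of Corollary 2 in $O(n^5\log^2n)$ time when the disks are given. We claim no novelty where the geometry or the order is known.

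Without coordinates, local search gives an approximation scheme for unit costs (Mustafa and Ray 2010), and quasi-uniform sampling gives a constant factor for general costs (Chan et al. 2012). Theorem 2 replaces both by the optimum on relay instances. Exact algorithms that need no representation include the polynomial clique algorithm for unit-disk graphs of Raghavan and Spinrad (2003) and the subexponential algorithms of de Berg et al. (2018).

Several of our ingredients are known.

- The count in Proposition 1 is the argument for polygon-circle graphs (Suchan 2003).
- Lemma 2 is a form of the outerplanar support theorem of Raman and Singh (2023). Its clear pairs are the unsplittable pairs of Ackerman et al. (2020). We include a short proof.
- Property (P) is modeled on hypertree decompositions (Gottlob, Leone and Scarcello 2002). Its proof uses the boundary-halving idea of Robertson and Seymour (1995).
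- Fixing a canonical optimum so that stored partial solutions agree follows Abrishami et al. (2021).

The minimal-separator method (Bouchitté and Todinca 2002; Fomin and Villanger 2010) works within one graph. Here relays overlap, and the relevant graph changes with the context. The new step is Lemma 5, which compares separators across these different graphs.

## 6 Conclusion

On unit-disk graphs, the two-hop table suffices for exact weighted relay selection in polynomial time. Neither the horizon nor NP-hardness forces a selector to be suboptimal there.

The result has limits. The exponent is large, and we do not propose the algorithm as a replacement for a solver on small instances. The network of Corollary 1 is constructed, and we make no claim that training finds it. Outside the ABAB-free class, a time-limited run still returns a cover, but it does not certify optimality. A fast version and a certifying version remain open.

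---

# Supplement

## A Proofs of the structural propositions

In this section the instance is ABAB-free, and we fix a witnessing order. The order is used only in the analysis.

**Lemma 1 (Interleaving).** *Let $\mathcal X$ and $\mathcal Y$ be families of subsets of a cyclically ordered set, each with a connected intersection graph. If their unions are disjoint and interleave, then some member of $\mathcal X$ interleaves with some member of $\mathcal Y$.*

*Proof.* Take $b,b'\in\bigcup\mathcal Y$ such that $\bigcup\mathcal X$ meets both open arcs between them. No member of $\mathcal X$ contains $b$ or $b'$. By connectivity, a single member has elements $a,a'$ in the two arcs. Now $\bigcup\mathcal Y$ meets both open arcs between $a$ and $a'$, and the same argument gives a single member of $\mathcal Y$ that does. ∎

**Proof of Proposition 1.** If the $A$-traces of $x$ and $y$ are disjoint, they lie in $\mathrm{cov}(x)\setminus\mathrm{cov}(y)$ and $\mathrm{cov}(y)\setminus\mathrm{cov}(x)$, so they do not interleave. By Lemma 1, disjoint $A$-regions do not interleave either. Hence a region disjoint from a region $X$ lies in a single *gap* of $X$, meaning a maximal arc of terminals outside $X$.

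Let $S$ be a minimal separator of an intersection graph of $A$-regions, with full components $C_1,C_2$. Their unions $X_1,X_2$ are disjoint $A$-regions. Let $J$ be the gap of $X_1$ that contains $X_2$. Then:

- every member of $S$ meets $X_1$ and $X_2$, hence both $J$ and its complement;
- every member of $C_1$ avoids $J$;
- every other vertex is disjoint from $X_1$, so it lies in a single gap of $X_1$.

Thus $S$ consists exactly of the listed regions that meet both $J$ and its complement. There are at most $n^2$ arcs $J$. ∎

Consider a set system on a cyclically ordered ground set, viewed as the vertices of a polygon. Call a pair $\{a,b\}$ *clear* if every set that meets both open arcs between $a$ and $b$ contains $a$ or $b$. Sides of the polygon are always clear.

**Lemma 2 (Triangulation).** *If a set system is ABAB-free in the cyclic order $1,\dots,q$, where $q\ge3$, then the polygon has a triangulation whose diagonals are all clear.*

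*Proof.* We use induction on $q$, noting that restricting all sets to a subset preserves ABAB-freeness. The case $q=3$ is trivial. For $q\ge4$, we first find one clear diagonal.

Take such a triangulation $\Gamma$ for the restriction to $1,\dots,q-1$. Call an edge $\{a,c\}$ of $\Gamma$, with $a<c$, *bad* if some set $h$ contains $q$ and $h\setminus\{q\}$ is a nonempty subset of the open interval $(a,c)$. If $\{1,q-1\}$ is not bad, it is a clear diagonal of the $q$-gon.

Otherwise, choose a bad edge $\{a,c\}$ with $c-a$ smallest, and a witness $h$. Let $a<b<c$ be a triangle of $\Gamma$. Suppose $b\notin h$. Since $\{a,b\}$ is clear in the restriction, $h$ cannot meet both $(a,b)$ and $(b,c)$. Then $\{a,b\}$ or $\{b,c\}$ is bad, contrary to minimality. So $b\in h$.

We claim that the diagonal $\{b,q\}$ is clear. Suppose a set $g$ avoids $b$ and $q$ and has elements on both sides of $b$. Clearness of $\{a,b\}$ in the restriction gives an element $u\le a$ of $g$. Clearness of $\{b,c\}$ gives an element $w\ge c$ of $g$. Then $u<b<w<q$ alternate between $g\setminus h$ and $h\setminus g$, a contradiction.

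Now cut the polygon along a clear diagonal $e$ and triangulate both parts by induction. Let $f$ be a diagonal used in one part $Q$. One open arc of $f$ lies in $Q\setminus e$. Suppose a set avoids $f$ and meets both of its open arcs. Since $f$ is clear within $Q$, the set has an element outside $Q$. It then meets both arcs of $e$, so it contains an endpoint of $e$. That endpoint lies in $Q$ and in the other open arc of $f$, contradicting clearness within $Q$. ∎

**Proof of Proposition 2.** Let $A\subseteq F$ with $|A|\le3$, and let $W$ be an $A$-piece of $F$. For any $B\subseteq W$, an $(A\cup B)$-piece $W'$ of $W$ is also an $(A\cup B)$-piece of $F$. Suppose that $A'\subseteq A\cup B$ satisfies
$$\mathrm{cov}(W')\cap\mathrm{cov}(A\cup B)\subseteq\mathrm{cov}(A').\tag{1}$$
Then the members of $W'$ have the same traces in both contexts, and no other member of $F$ meets these traces. So $W'$ is an $A'$-piece of $F$. It therefore suffices to establish (1) with $|A'|\le3$.

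*Case 1: $\mathrm{cov}(W)\cap\mathrm{cov}(A)\subseteq\mathrm{cov}(A_0)$ for some $A_0\subseteq A$ with $|A_0|\le2$.* Take $B=\{x\}$ for any $x\in W$, and $A'=A_0\cup B$.

*Case 2: otherwise.* Then $|A|=3$. Order $W\cup A$ cyclically by the private terminals $p(x)$. For each terminal $t$, let $\tau(t)$ be the set of members of $W\cup A$ that cover $t$.

The sets $\tau(t)$ are ABAB-free in this order. Indeed, suppose $x_1,x_2\in\tau(t)\setminus\tau(t')$ interleave with $y_1,y_2\in\tau(t')\setminus\tau(t)$. Neither $t$ nor $t'$ is private. Apply Lemma 1 to the families $\{\{p(x_i),t\}:i=1,2\}$ and $\{\{p(y_j),t'\}:j=1,2\}$. Some pair $\{p(x_i),t\}\subseteq\mathrm{cov}(x_i)\setminus\mathrm{cov}(y_j)$ then interleaves with some pair $\{p(y_j),t'\}\subseteq\mathrm{cov}(y_j)\setminus\mathrm{cov}(x_i)$, which is impossible.

Take a triangulation from Lemma 2. At most one open side of each diagonal contains two or more members of $A$. If there is such a side, orient the corresponding edge of the dual tree toward it. Some triangle $\Theta$ has no outgoing edge. Each of the three open arcs between its corners then contains at most one member of $A$.

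Put $B=\Theta\setminus A$. By clearness, a terminal covered from two different arcs is covered by a corner. So each $(A\cup B)$-piece $W'$ of $W$ lies in a single arc. Let $A'$ consist of the two corners bounding that arc and the member of $A$ inside it, if any. All other members of $A\cup B$ lie across the diagonal joining these two corners, so clearness gives (1).

Finally, $B$ is nonempty. Otherwise $\Theta=A$ and $W'=W$, and (1) would hold with two corners, which is Case 1. ∎

## B Proof of Theorem 1

From here on we assume only (S) and (P).

### B.1 Running time

We use two published results. Let $G$ be a graph with $N$ vertices and at most $s$ minimal separators.

- Its minimal separators can be listed in time polynomial in $N$ and $s$ (Berry, Bordat and Cogis 2000).
- A maximum-weight independent set of $G$ can be found in time polynomial in $N$, $s$ and the length of the weights (Bouchitté and Todinca 2002; Fomin and Villanger 2010; Fomin, Todinca and Villanger 2015).

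Each $G_A$ is an intersection graph of $A$-regions. So there are $O(m^{k+1}(s+1))$ targets, and they can be listed in polynomial time. Step 1 lists at most $m$ pieces per stored set.

For step 2, give a piece $X$ with region $R$ the weight $(c(N_1)+1)|R|-c(X)$. Pieces with disjoint regions share no candidate, so their total cost is at most $c(N_1)$. A maximum-weight independent set in the intersection graph of the regions therefore covers as many terminals as possible, and is cheapest subject to that. It is the required partition whenever one exists. By (S), it can be found in polynomial time.

### B.2 The three per-round lemmas

Call a target $U$ *settled* if $T[U]\subseteq F$ and $T[U]$ is the cheapest cover of $U$. A settled entry never changes.

Fix a round. A subset of $F$ is *known* if it is contained in the entry of some target that is settled at the start of the round. These notions belong to the analysis, and the algorithm does not test them.

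**Lemma 3 (Assembly).** *Let $A\subseteq F$ with $|A|\le k$. Let $F_U$ be a union of $A$-pieces of $F$, and suppose that the union $U$ of their regions is a target. Then $F_U$ is the cheapest cover of $U$. If, for some $B\subseteq F_U$ with $|B|\le k$, all $(A\cup B)$-pieces of $F_U$ are known, then $T[U]=F_U$ at the end of the round.*

*Proof.* We have $\mathrm{cov}(F_U)\subseteq U\cup\mathrm{cov}(A)$ and $A\subseteq F\setminus F_U$. So replacing $F_U$ in $F$ by any cover of $U$ gives a cover of $N_2$. Optimality of $F$ proves the first claim.

Consider the iteration with $D=A\cup B$. Each $D$-piece of $F_U$ is a $D$-piece of $F$. Being known, it lies in a stored subset of $F$, and it is a $D$-piece of that subset too. So step 1 lists all these pieces.

Their regions partition $U\setminus\mathrm{cov}(D)$, and their total cost is $c(F_U\setminus B)$. The members of $D$ that meet $U$ are exactly those of $B$. Step 3 therefore produces a cover of $U$ of cost at most $c(F_U)$, which must be $F_U$. ∎

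Call a pair $(A,K)$ *ready* if:

- $A\subseteq F$, $|A|\le k$, and $K$ is an unknown $A$-piece of $F$;
- for some $B\subseteq K$ with $|B|\le k$, all $(A\cup B)$-pieces of $K$ are known.

**Lemma 4 (Descent).** *Let $A\subseteq F$ with $|A|\le k$, and let $W$ be an unknown $A$-piece of $F$. Then there is a ready pair $(A',K')$ with $K'\subseteq W$ and $A'\subseteq A\cup W$. In particular,*
$$V(K')\subseteq V(W),\qquad \mathrm{cov}(A')\subseteq\mathrm{cov}(A)\cup V(W).\tag{2}$$

*Proof.* We use induction on $|W|$. Take $B$ from (P). If all $(A\cup B)$-pieces of $W$ are known, then $(A,W)$ is ready. Otherwise one of them is unknown. It is smaller than $W$, and it is a piece of $F$ for a context of size at most $k$ inside $A\cup B$. Apply the induction hypothesis to it.

The inclusions (2) follow from the definition of $V$ and from $\mathrm{cov}(W)\subseteq\mathrm{cov}(A)\cup V(W)$. ∎

**Lemma 5 (Isolation).** *Suppose a ready pair exists. Then there are a ready pair $(A,K)$ and a target $U$ that is the union of $V(K)$ and the regions of zero or more known $A$-pieces of $F$.*

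*Proof.* Let $(A,K)$ be any ready pair. Delete from $G_A$ all candidates that meet $V(K)$, and call the regions of the remaining components the *outer regions* of the pair. They are pairwise disjoint, and disjoint from $V(K)$.

A candidate *leaves* an outer region $Y$ if its $A$-trace meets $Y$ and is not contained in $Y$. Such a candidate must have been deleted. Thus
$$\text{every candidate that leaves an outer region meets }V(K).\tag{3}$$
The candidates that leave $Y$ are exactly the neighbors in $G_A$ of the component that defines $Y$.

A *chain* for $(A,K)$ is a sequence $Y_1,\dots,Y_r$ of distinct outer regions, with $r\ge0$, such that for $i<r$ every candidate leaving $Y_i$ meets $Y_{i+1}$. Such a candidate then also leaves $Y_{i+1}$. So a candidate that leaves any $Y_i$ leaves $Y_r$.

Among all ready pairs and all their chains, choose one for which $(|Y_1|,\dots,|Y_r|)$ is lexicographically largest. A proper extension of a sequence counts as larger.

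*The target.* If $r=0$, let $U=N_2\setminus\mathrm{cov}(A)$.

If $r\ge1$, let $S$ be the set of candidates that leave $Y_r$. The component defining $Y_r$ is a full component of $G_A-S$. The piece $K$ avoids $S$ and lies in another component $C$, which is full by (3). So $S$ is a minimal separator, and the region $U$ of $C$ is a target.

In both cases $U\supseteq V(K)$, and $U$ has the following two properties. They are immediate for $r=0$, so we argue for $r\ge1$.

- *$U$ is a union of regions of $A$-pieces of $F$.* No member of a piece $W\ne K$ meets $V(K)$. By (3), $W$ avoids $S$, so it lies in one component of $G_A-S$. Hence $V(W)$ is contained in $U$ or disjoint from it.
- *$U$ is disjoint from every $Y_i$.* No member of $C$ leaves $Y_i$, so each trace in $C$ is inside $Y_i$ or disjoint from it. Since $C$ is connected and contains $K$, all of them are disjoint from it.

*The other pieces are known.* Suppose $V(W)\subseteq U$ for an unknown $A$-piece $W\ne K$. Take a ready pair $(A',K')$ from Lemma 4. We build a larger chain for it.

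Put $Y_{r+1}=V(K)$. By (3) and the definition of a chain, for every $i\le r$,
$$\text{every candidate that leaves }Y_i\text{ in context }A\text{ meets }Y_{i+1}.\tag{4}$$

Each of $Y_1,\dots,Y_{r+1}$ is an $A$-region disjoint from $V(W)$. By (2), it is disjoint from $\mathrm{cov}(A')$. The candidates whose $A$-traces form $Y_i$ therefore keep all those terminals in context $A'$, and they stay connected. They cover only terminals of $Y_i\cup\mathrm{cov}(A)$, so they do not meet $V(K')\subseteq V(W)$. Hence each $Y_i$ is contained in an outer region $Y_i'$ of $(A',K')$.

Let $j$ be the least index $i\le r$ with $Y_i'\ne Y_i$, or let $j=r+1$ if there is none. We claim that
$$Y_1,\dots,Y_{j-1},Y_j'$$
is a chain for $(A',K')$. Its terms are outer regions of that pair. They are distinct, because $Y_j'$ contains the nonempty set $Y_j$, which is disjoint from the earlier terms.

Let $i<j$, and let $x$ leave $Y_i$ in context $A'$. By (3) for the new pair, $x$ meets $V(K')$. That set is disjoint from $Y_i\cup\mathrm{cov}(A)$, so $x$ also leaves $Y_i$ in context $A$. By (4), $x$ meets $Y_{i+1}\subseteq Y_{i+1}'$. This proves the claim.

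If $j\le r$, the new chain has a strictly larger $j$-th term. If $j=r+1$, it properly extends the old chain. Either case contradicts our choice. ∎

### B.3 Composition

Consider a round that starts with the target $N_2$ unsettled.

If all $\emptyset$-pieces of $F$ are known, Lemma 3 with $A=B=\emptyset$ settles $N_2$.

Otherwise Lemma 4 provides a ready pair, and Lemma 5 provides $(A,K)$ and $U$. Let $F_U$ be the union of the $A$-pieces whose regions make up $U$, and let $B\subseteq K$ witness readiness. Members of $B$ do not meet the regions of the other $A$-pieces. So the $(A\cup B)$-pieces of $F_U$ are those of $K$ together with the other $A$-pieces in $F_U$, and all of them are known. Lemma 3 gives $T[U]=F_U$ at the end of the round. The target $U$ was not settled before, since $K\subseteq F_U$ was unknown.

Every round thus settles a new target until $N_2$ is settled. The number of rounds equals the number of targets, so the output is $F$. ∎

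## C Proofs of the corollaries

**Proof of Corollary 1.** We use the message-passing model of Loevenich et al., with polynomial width and precision. ReLU networks compute comparisons, gating and Boolean gates exactly on bounded integers.

The center sends each candidate its port number $i\le\Delta$. The candidate writes its cost into channel $i$ of a vector, and one sum gives the center all costs. The candidate also sends $2^{i-1}$ to its terminals. By summing, each terminal obtains a positive code whose bits identify the candidates that cover it.

Two max-aggregations bring the largest code to the center, which stores it. Two more layers broadcast it back, and every terminal with that code resets its code to zero. After $\Delta^2$ repetitions, the center holds the instance with duplicate terminals merged. That instance is ABAB-free and has the same covers.

The center extracts binary digits by successive comparisons. It then evaluates a polynomial-size Boolean circuit for the algorithm of Theorem 2, one level per layer. Finally it broadcasts the selected ports, and each candidate reads its own bit. ∎

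**Proof of Corollary 2.** By Theorem 2, it suffices to show that the closed neighborhoods are ABAB-free in the convex order of the centers. Identify each disk with its center, and write $r_x$ for its radius.

Suppose $t,t'\in N[x]\setminus N[y]$ interleave with $u,u'\in N[y]\setminus N[x]$. The sets $\{x,t,t'\}$ and $\{y,u,u'\}$ are disjoint. Apply Lemma 1 to the families $\{\{x,t\},\{x,t'\}\}$ and $\{\{y,u\},\{y,u'\}\}$. After renaming, the segments $xt$ and $yu$ cross. The triangle inequality at the crossing point gives
$$|xu|+|yt|\le|xt|+|yu|\le r_x+r_t+r_y+r_u.$$
Hence $u\in N[x]$ or $t\in N[y]$, a contradiction. ∎
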